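\documentclass[12pt]{article}

\usepackage{amsthm,amsmath,amsfonts,amssymb}
\usepackage[colorlinks]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{corollary}[thm]{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\renewcommand{\hat}{\widehat}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}[1]{\mathbb{P}\left(#1\right)}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}

\begin{document}

\begin{center}
\Large\bf Means need type, medians need cotype:\\ when robust aggregation gains accuracy
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
General robust aggregation rules, such as GROS, combine $K$ independent estimators into one that is more reliable, but need not be more accurate. We determine the Banach spaces in which it can be both. Suppose that the estimators are symmetric about the target and that each has error at most $r$ with probability $3/4$. If the space has finite cotype, there is a rule whose error is of order $r(\log(1/\delta)/K+\epsilon)^{\alpha}$ with probability $1-\delta$, where $\epsilon$ is the fraction of outliers and $\alpha>0$. It needs no moments and no bound on the dimension. In every other space, no rule improves on a single estimator in the worst case, however large $K$ is. Explicit rules attain the optimal exponent $\alpha=1/2$ in all function spaces of finite cotype and in the trace norm. Without symmetry the answer changes: consistent aggregation is possible in all subspaces of a Banach space exactly when the space has non-trivial type. It is impossible, for any notion of centre, in the Hausdorff distance, in the bottleneck distance and in the quadratic Wasserstein space over $\R^3$.
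\end{abstract}

\section{Introduction}

A standard way to make an estimator robust is to compute it on $K$ disjoint groups of observations and to combine the results $\mu_1,\dots,\mu_K$. This can be done in any metric space. The idea goes back to Nemirovsky and Yudin \cite{NY} and was developed by Hsu and Sabato \cite{HS} and, for the geometric median in Banach spaces, by Minsker \cite{Mi15}. Cholaquidis, Joly and Moreno \cite{GROS} study a rule of this kind, GROS, and apply it to functions, sets and persistence diagrams. The guarantees have a common form. If each $\mu_j$ is within $r$ of the target $\mu$ with probability $3/4$, then the combined estimator is within $Cr$ of $\mu$ with probability $1-e^{-cK}$.

In these guarantees the radius does not decrease with $K$, and the loss is real. If $\mu_j=\mu\pm r$ on the line and $K$ is odd, all these rules return $\mu\pm r$. A trimmed mean is also robust, and has error of order $r/\sqrt K$. This paper asks in which spaces a robust rule can average out the errors of the group estimators in this way.

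Some centring assumption is needed, since a common bias cannot be removed. For unbiased estimators the answer is classical. The average of bounded centred vectors converges uniformly if and only if the space has non-trivial type, see \cite{Beck,HJP,MP}. This excludes $L_1$ and the trace norm, where estimating a mean contains the problem of estimating a discrete distribution in total variation. Accordingly, the bounds for robust mean estimation in general norms involve Rademacher averages, see \cite{LM}.

The other classical assumption is symmetry about the target, as in \cite{HL}. It holds for linear estimators under symmetric errors, and it holds automatically in two-sample problems. Its benefits in Euclidean space are studied in \cite{NST,PPN}, and \cite{Mi19} shows that medians gain accuracy when the group estimators are nearly Gaussian. To our knowledge, the spaces in which a centre of symmetry can be estimated uniformly were not known.

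Our main result, Theorem \ref{thm:main}, identifies them as the spaces of finite cotype. There is no intermediate case: either the error decreases like a power of $K$, or it cannot be decreased at all. Finite cotype is strictly weaker than non-trivial type. For instance, $L_1$ and the trace class have cotype $2$, see \cite{LT,TJ}. The proof rests on a nonlinear substitute for the Rademacher coefficients of a vector-valued function. The linear Rademacher projection is bounded only under non-trivial type, by Pisier's theorem \cite{Pi82}, whereas the nonlinear coefficients need only cotype.

We complete this result in three directions.
\begin{itemize}
\item In function spaces of finite cotype, and for matrices in the trace norm, we give computable rules with the optimal rate $K^{-1/2}$ and constants free of the dimension (Theorems \ref{thm:lattice} and \ref{thm:trace}).
\item Without symmetry, one can still ask that the combined estimator converge to \emph{some} centre of the law of the $\mu_j$. This is possible in all subspaces of a Banach space if and only if the space has non-trivial type (Theorem \ref{thm:type}).
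\item Even this weak requirement fails for convex sets in the Hausdorff distance, for persistence diagrams in the bottleneck distance, and in Wasserstein spaces (Corollary \ref{cor:spaces}). Known rates for barycenters use curvature or regularity assumptions, see \cite{LPRS,CDM,BBS}. Our result shows that, in these spaces, no other definition of the barycenter gives a distribution-free rate relative to the spread of the data.
\end{itemize}

Section \ref{sec:main} proves the main theorem and then removes the symmetry assumption. Section \ref{sec:comp} gives the explicit rules. Section \ref{sec:appl} contains applications, and Section \ref{sec:concl} states what remains open.

\section{Robust aggregation of symmetric estimators}\label{sec:main}

Let $(E,\|\cdot\|)$ be a non-zero separable real Banach space. A \emph{rule} is a Borel map $T:E^K\to E$.

\begin{definition}
Random elements $\mu_1,\dots,\mu_K$ of $E$ are $r$-symmetric at $\mu$ if they are independent and, for each $j$, the vectors $\mu_j-\mu$ and $\mu-\mu_j$ have the same law and $\prob{\|\mu_j-\mu\|>r}\le 1/4$. An $\epsilon$-contamination of them is obtained by replacing at most $\epsilon K$ of their values. The replacements may depend on all of $\mu_1,\dots,\mu_K$.
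\end{definition}

Recall that $E$ has \emph{cotype} $q\in[2,\infty)$, with constant $C_q\ge1$, if for all finite sequences $v_1,\dots,v_t$ in $E$,
\begin{equation}\label{eq:cotype}
\Big(\sum_{s=1}^t\|v_s\|^q\Big)^{1/q}\le C_q\,\E\Big\|\sum_{s=1}^t\eta_sv_s\Big\|,
\end{equation}
where the $\eta_s$ are independent uniform signs. It has \emph{non-trivial type} if $\E\|\sum\eta_sv_s\|\le C(\sum\|v_s\|^p)^{1/p}$ for some $p>1$ and $C<\infty$. We use the Maurey--Pisier theorem \cite{MP}. It states that $E$ has no finite cotype if and only if it contains copies of $\ell_\infty^N$, for every $N$, with distortion arbitrarily close to $1$. Likewise, $E$ fails to have non-trivial type if and only if it contains such copies of $\ell_1^N$.

We also use the sample version of GROS. It maps $x_1,\dots,x_N$ to $x_{j^*}$, where
\begin{equation}\label{eq:gros}
j^*=\argmin_{j}\ \min_{I:|I|>N/2}\ \max_{i\in I}\|x_i-x_j\|,
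\end{equation}
and ties go to the smallest index. If more than half of the $x_j$ are within $r$ of $\mu$, then $\|x_{j^*}-\mu\|\le3r$, see \cite[Section 3]{GROS} or \cite{HS}. The index $j^*$ depends only on the pairwise distances, so this rule commutes with the reflection about any point.

The following lemma is the key step. Let $\Omega=\{-1,1\}^t$ and let $w_s(\omega)=\omega_s$ be the coordinate functions. For $f:\Omega\to E$ write $|f|=2^{-t}\sum_\omega\|f(\omega)\|$.

\begin{lem}\label{lem:coeff}
Assume \eqref{eq:cotype} and let $\lambda=C_qt^{1-1/q}$. There are Borel maps $R_1,\dots,R_t:E^\Omega\to E$ such that, for all $f\in E^\Omega$ and $v\in E$,
\[
R_s(f+w_sv)=R_s(f)+v\quad(1\le s\le t),\qquad \sum_{s=1}^t\|R_s(f)\|\le3\lambda|f|.
\]
\end{lem}

\begin{proof}
For $0\le s\le t$ define
\[
\Psi_s(f)=\inf_{v_1,\dots,v_s\in E}\Big\{\lambda\Big|f-\sum_{l\le s}w_lv_l\Big|-\sum_{l\le s}\|v_l\|\Big\}.
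\]
By \eqref{eq:cotype} and H\"older's inequality, $\sum_{l\le s}\|v_l\|\le\lambda|\sum_{l\le s}w_lv_l|$. The triangle inequality then gives
\begin{equation}\label{eq:sandwich}
\lambda|f|=\Psi_0(f)\ge\Psi_1(f)\ge\dots\ge\Psi_t(f)\ge-\lambda|f|.
\end{equation}
So each $\Psi_s$ is finite, is $\lambda$-Lipschitz and vanishes at $0$. Moreover,
\begin{equation}\label{eq:recursion}
\Psi_s(f)=\inf_{v\in E}\big\{\Psi_{s-1}(f-w_sv)-\|v\|\big\}.
\end{equation}

We take for $R_s(f)$ a near minimizer of $v\mapsto\Psi_{s-1}(f-w_sv)$, which is bounded below by \eqref{eq:recursion}. To make the choice equivariant, let
\[
c=2^{-t}\sum_\omega\omega_sf(\omega),\qquad g=f-w_sc.
\]
Replacing $f$ by $f+w_sv$ adds $v$ to $c$ and leaves $g$ unchanged. Also $|g|\le2|f|$. If $g\ne0$, let $u$ be the first element of a fixed dense sequence in $E$ such that
\[
\Psi_{s-1}(g-w_su)\le\inf_{v}\Psi_{s-1}(g-w_sv)+\frac{\lambda|g|}{2t}.
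\]
If $g=0$, let $u=0$. The same inequality then holds, because $\Psi_{s-1}(-w_sv)\ge\Psi_s(0)=0$ for all $v$. Set $R_s(f)=c+u$. This map is Borel, since the infimum is a continuous function of $g$, and it has the first property.

The infimum is at most $\Psi_{s-1}(f)$, as one sees by taking $v=-c$. Hence
\[
\Psi_{s-1}\big(f-w_sR_s(f)\big)\le\Psi_{s-1}(f)+\lambda|f|/t.
\]
Taking $v=R_s(f)$ in \eqref{eq:recursion}, we obtain
\[
\|R_s(f)\|\le\Psi_{s-1}(f)-\Psi_s(f)+\lambda|f|/t.
\]
The sum over $s$ telescopes, and \eqref{eq:sandwich} bounds it by $3\lambda|f|$.
\end{proof}

Turning an inequality into an extremal function, as is done with $\Psi_s$, is a familiar device in renorming theory, see \cite{Pi75}. Here the extremal functions serve as the criteria of $t$ estimators. Symmetry allows the same noise to be used for all of them.

\begin{lem}\label{lem:onestep}
Assume \eqref{eq:cotype} and let $N=2^t$. There is an odd, translation equivariant rule $T:E^N\to E$ such that, for all $\xi_1,\dots,\xi_N\in E$,
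\begin{equation}\label{eq:nltype}
\E\|T(\eta_1\xi_1,\dots,\eta_N\xi_N)\|\le\frac{3C_q}{t^{1/q}}\cdot\frac1N\sum_{j=1}^N\|\xi_j\|.
\end{equation}
\end{lem}

\begin{proof}
Index the $N$ arguments by $\Omega$, and set
\[
T_0(x)=\frac1t\sum_{s=1}^tR_s(w_sx).
\]
Since $w_s(x+v)=w_sx+w_sv$, we have $T_0(x+v)=T_0(x)+v$. If $\eta$ is uniform on $\{-1,1\}^\Omega$, then so is $w_s\eta$. Therefore
\[
\E\|T_0(\eta\xi)\|\le\frac1t\sum_{s=1}^t\E\|R_s(w_s\eta\xi)\|=\frac1t\,\E\sum_{s=1}^t\|R_s(\eta\xi)\|\le\frac{3\lambda}{t}|\xi|.
\]
The rule $T(x)=(T_0(x)-T_0(-x))/2$ is odd and keeps both properties.
\end{proof}

The rule $T$ reduces the error but is not robust, while \eqref{eq:gros} is robust but may increase the error. Their composition has the merits of both.

\begin{lem}\label{lem:halving}
Assume \eqref{eq:cotype} and let $t=\lceil(144C_q)^q\rceil$. There is a rule with $4^t$ arguments such that, for all $\mu\in E$ and $r>0$, if its inputs are $r$-symmetric at $\mu$, then its output is $(r/2)$-symmetric at $\mu$.
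\end{lem}

\begin{proof}
Split the inputs into $N=2^t$ groups of size $N$. Apply \eqref{eq:gros} to each group, and write the results as $\mu+\xi_1,\dots,\mu+\xi_N$. Then apply $T$. The $\xi_j$ are independent and symmetric. The output equals $\mu+T(\xi)$, so it is symmetric about $\mu$.

Let $\mathcal A$ be the event that $\|\xi_j\|\le3r$ for all $j$. By Hoeffding's inequality, $\prob{\mathcal A^c}\le Ne^{-N/8}\le1/8$. Changes of signs preserve both $\mathcal A$ and the law of $\xi$. So \eqref{eq:nltype} and Markov's inequality give
\[
\prob{\mathcal A\cap\{\|T(\xi)\|>r/2\}}\le18C_qt^{-1/q}\le1/8.\qedhere
\]
\end{proof}

We now iterate this rule along a tree, as in the remedian of \cite{RB}.

\begin{thm}\label{thm:main}
Let $E$ be a separable Banach space.
\begin{enumerate}
\item[(i)] Suppose that $E$ has cotype $q<\infty$, and let $\alpha=1/(2\lceil(144C_q)^q\rceil)$. Let $\delta\in(0,1)$ and $\epsilon\ge0$ be such that
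\begin{equation}\label{eq:G}
G:=\big\lceil\max\{32\log(1/\delta),\,8\epsilon K\}\big\rceil\le K.
\end{equation}
There is a rule, depending only on $E$, $K$ and $G$, with the following property. For all $\mu\in E$ and $r>0$, and every $\epsilon$-contamination of $K$ estimators that are $r$-symmetric at $\mu$, its output $\hat\mu$ satisfies
\[
\prob{\|\hat\mu-\mu\|>6r\,(G/K)^\alpha}\le\delta.
\]
\item[(ii)] Suppose that $E$ has no finite cotype. For every $K$, every rule $T$, even a randomized one, and every $\kappa\in(0,1)$, there are $\mu\in E$ and i.i.d.\ estimators, symmetric about $\mu$, such that $\|\mu_j-\mu\|\le1$ almost surely and
\[
\prob{\|T(\mu_1,\dots,\mu_K)-\mu\|\ge\kappa}\ge\kappa.
\]
\end{enumerate}
\end{thm}

\begin{proof}
(i) Let $t$ be as in Lemma \ref{lem:halving}, and let $h\ge0$ be the largest integer with $4^{th}\le K/G$. Then $2^{-h}\le2(G/K)^\alpha$. Form $G$ disjoint groups of $4^{th}$ estimators. In each group, apply Lemma \ref{lem:halving} to disjoint blocks of size $4^t$, and repeat on the outputs, for $h$ rounds in all. Apply \eqref{eq:gros} to the $G$ results.

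Without contamination, the $G$ results are $(2^{-h}r)$-symmetric at $\mu$. By Hoeffding's inequality, with probability at least $1-e^{-G/32}\ge1-\delta$, fewer than $3G/8$ of them are farther than $2^{-h}r$ from $\mu$. The contamination changes at most $G/8$ of them. So more than half remain within $2^{-h}r$ of $\mu$, and $\|\hat\mu-\mu\|\le3\cdot2^{-h}r$.

(ii) For each $N$ there is a linear map $\iota:\R^N\to E$ with $\kappa\|u\|_\infty\le\|\iota u\|\le\|u\|_\infty$. By the Hahn--Banach theorem, it has a left inverse $\Pi:E\to\ell_\infty^N$ of norm at most $1/\kappa$. Let $\theta,\xi_1,\dots,\xi_K$ be independent and uniform on $\{-1,1\}^N$. Put $\mu=\iota\theta$ and $\mu_j=\iota(\theta+\xi_j)$.

If $\|T-\mu\|<\kappa$, then $\|\Pi T-\theta\|_\infty<1$, so the signs of $\Pi T$ recover $\theta$. Let $Z$ be the number of coordinates at which all the vectors $\theta+\xi_j$ vanish. It is binomial with parameters $N$ and $2^{-K}$. Given the observations, $\theta$ is uniform on these coordinates. Hence
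\[
\prob{\|T-\mu\|<\kappa}\le\E\,2^{-Z}=(1-2^{-K-1})^N.
\]
The same bound holds for at least one value of $\theta$. It remains to take $N$ large.
\end{proof}

\begin{remark}
In (ii) the trivial rule $T=\mu_1$ has error at most $1$, so it is minimax. Thus, if some rule reduces the worst-case error by any fixed factor smaller than $1$, then the conclusion of (i) holds. Note also that the law of the noise in (ii) may be known to the statistician.
\end{remark}

\subsection{Estimators that are not symmetric}

Without symmetry the target is not identified. We may still ask that the combined estimator settle near a deterministic point, comparable in accuracy to the group estimators. This makes sense in any metric space $(\M,d)$. We state the requirement in a weak form, which strengthens the negative results.

\begin{definition}\label{def:consistent}
The space $\M$ admits consistent aggregation if there is $A\ge1$ with the following property. For every $\gamma>0$ there are $K$ and $T:\M^K\to\M$ such that, whenever $\mu_1,\dots,\mu_K$ are i.i.d.\ with finite support contained in a closed ball $B(z,r)$, some point $m\in\M$ satisfies
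\[
d(m,z)\le Ar,\qquad\prob{d(T(\mu_1,\dots,\mu_K),m)>\gamma r}\le\gamma.
\]
\end{definition}

The centre $m$ may depend on the law in any way. It can be a Fr\'echet mean, a median, or a trimmed or regularized version of these.

Finite cotype is not sufficient here. The counterexample is inspired by Kalton's subspaces of $\ell_1$, which are used in \cite{MN} to obstruct Lipschitz extension.

\begin{thm}\label{thm:type}
All closed subspaces of a Banach space $E$ admit consistent aggregation if and only if $E$ has non-trivial type. In particular, some closed subspace of $\ell_1$ does not admit it.
\end{thm}

\begin{proof}
If $E$ has type $p>1$, take the average for $T$ and the expectation for $m$. Symmetrization gives $\E\|T-m\|\le2CrK^{1/p-1}$, which suffices.

For the converse, let $n\ge3$ and $N\ge1$. Let $Y_{n,N}$ be the space of functions $a:\{-1,1\}^N\to\R$ with the norm
\[
\|a\|=\|a\|_1+\frac nN\sum_{i=1}^N\Big|\sum_ua(u)u_i\Big|,\qquad\|a\|_1=\sum_u|a(u)|.
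\]
It is isometric to a subspace of a finite-dimensional $\ell_1$ space.

\emph{Step 1. If $\gamma<1/(80A)$, no single $K$ satisfies Definition \ref{def:consistent} in all the spaces $Y_{n,N}$.} Suppose that $K$ does. Fix $n\ge12A$ and let $N\to\infty$. For $\theta\in\{-1,1\}^N$, let $P_\theta$ be the law of the vector $x$ obtained by changing each sign of $\theta$ independently with probability $1/n$. Let $P'_\theta$ be this law conditioned on at most $2N/n$ changes. The total variation distance between $P_\theta$ and $P'_\theta$ tends to $0$, uniformly in $\theta$.

Write $e_u\in Y_{n,N}$ for the indicator of $u$. Under $P'_\theta$ we have $\|e_x-e_\theta\|\le6$. Let $a_\theta$ be the centre given by Definition \ref{def:consistent} for the law of $e_x$ under $P'_\theta$ and the ball $B(e_\theta,6)$. Then $\|a_\theta-e_\theta\|\le6A$. With $k(u,\theta)=N^{-1}\sum_iu_i\theta_i$, the two terms of the norm give
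\begin{equation}\label{eq:local}
\|a_\theta\|_1\le7A,\qquad\sum_ua_\theta(u)k(u,\theta)\ge1-\frac{6A}{n}\ge\frac12.
\end{equation}

Draw $\theta$ uniformly, then a sample of size $K$ from $P_\theta$, and then $\theta'$ from the posterior law given that sample. The sample has the same joint law with $\theta'$ as with $\theta$. So, with probability at least $1-2\gamma-o(1)$, the output of $T$ is within $6\gamma$ of both $a_\theta$ and $a_{\theta'}$. It follows that
\begin{equation}\label{eq:stable}
\E\|a_\theta-a_{\theta'}\|_1\le12\gamma+28A\gamma+o(1)\le40A\gamma+o(1).
\end{equation}

The pairs $(\theta_i,\theta_i')$ are i.i.d.\ pairs of uniform signs. Their correlation $\rho$ belongs to $[0,1)$ and depends only on $n$ and $K$. For a fixed $u$, write $k=k(u,\theta)$ and $k'=k(u,\theta')$. Then
\[
\E\big[|k'-\rho k|\ \big|\ \theta\big]\le N^{-1/2},\qquad\E\big[|k-\rho k'|\ \big|\ \theta'\big]\le N^{-1/2}.
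\]
Also $(1-\rho^2)|k|\le|k-\rho k'|+|k'-\rho k|$. By the first part of \eqref{eq:local},
\[
\E\sum_u\min\{|a_\theta(u)|,|a_{\theta'}(u)|\}\,|k(u,\theta)|\le\frac{14A}{(1-\rho^2)\sqrt N}=o(1).
\]
Since $|k|\le1$, the second part of \eqref{eq:local} now gives $1/2\le\E\|a_\theta-a_{\theta'}\|_1+o(1)$. This contradicts \eqref{eq:stable}.

\emph{Step 2. Embedding in $E$.} Suppose that $E$ does not have non-trivial type. The same is true of its closed subspaces of finite codimension, so each of them contains every $Y_{n,N}$ with distortion at most $2$. Enumerate the spaces $Y_{n,N}$, and choose such copies $Y_1,Y_2,\dots$ by Mazur's procedure. That is, after choosing $Y_l$, pick finitely many functionals of norm one which norm $Y_1+\dots+Y_l$ within a factor $2$, and choose all later copies in their common kernel.

In the closed span $Y$ of the $Y_l$, the partial sum projections have norm at most $2$. So the projection onto each $Y_l$ has norm at most $4$. A rule for $Y$ with parameters $(A,\gamma,K)$ therefore gives a rule for every $Y_{n,N}$ with parameters $(8A,8\gamma,K)$. By Step 1, $Y$ does not admit consistent aggregation.
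\end{proof}

For metric spaces we use a long chain of posterior draws, in the spirit of Ball's Markov type \cite{Ball}. Call $\M$ \emph{snowflake universal} if there are $\beta\in(0,1]$ and $D<\infty$ such that every finite metric space $(\Gamma,\varrho)$ admits a map $\phi:\Gamma\to\M$ and a scale $\tau>0$ with
\[
\tau\varrho(u,v)^\beta\le d(\phi(u),\phi(v))\le D\tau\varrho(u,v)^\beta\qquad(u,v\in\Gamma).
\]
Every finite metric space embeds isometrically in some $\ell_\infty^N$. So Banach spaces without finite cotype are snowflake universal, with $\beta=1$.

\begin{thm}\label{thm:universal}
A snowflake universal metric space does not admit consistent aggregation.
\end{thm}

\begin{proof}
Suppose that it does, with constant $A$. Choose an integer $L$ such that $(2L)^\beta>D(2A+1)$. Take $K$ and $T$ for $\gamma=1/(4L)$. Let $\Gamma=\{-1,0,\dots,2L+1\}^N$ with the $\ell_\infty$ distance, and let $\phi$ and $\tau$ be as above.

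For $\theta\in\{0,2,\dots,2L\}^N$, let $P_\theta$ be the law of $\theta+\xi$, with $\xi$ uniform on $\{-1,1\}^N$. Its image under $\phi$ is supported in the ball of radius $r=D\tau$ about $\phi(\theta)$. Let $m_\theta$ be the corresponding centre.

Draw $\theta^0$ uniformly. For $l=1,\dots,L$, draw a sample of size $K$ from $P_{\theta^{l-1}}$, and then draw $\theta^l$ from the posterior law given that sample, under the uniform prior. The $l$-th sample has the same joint law with $\theta^l$ as with $\theta^{l-1}$. So, with probability at least $1-2L\gamma=1/2$, we have $d(m_{\theta^{l-1}},m_{\theta^l})\le2\gamma r$ for all $l$. On this event,
\[
\tau\|\theta^L-\theta^0\|_\infty^\beta\le2Ar+2L\gamma r<\tau(2L)^\beta.
\]
On the other hand, the $N$ coordinates of the chain are independent. Each follows the path $0,2,\dots,2L$ with probability $(L+1)^{-1}2^{-(K+1)L}$. Hence $\|\theta^L-\theta^0\|_\infty=2L$ with probability tending to one as $N\to\infty$, which is a contradiction.
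\end{proof}

\section{Computational aspects and the optimal rate}\label{sec:comp}

The rule of Theorem \ref{thm:main} is not meant to be computed, and its exponent is small. In this section we give explicit rules with exponent $1/2$ for two main classes of spaces. Gaussian estimators on a line show that this exponent cannot be improved.

\subsection{Function spaces}

Let $E$ be a separable Banach function space over a $\sigma$-finite measure space. This means that, for measurable $f$, the conditions $|f|\le|g|$ and $g\in E$ imply $f\in E$ and $\|f\|\le\|g\|$. In this subsection $|f|$ is the pointwise absolute value. By \cite[Section 1.f]{LT}, $E$ has finite cotype if and only if, for some $q\in[2,\infty)$ and $M\ge1$,
\begin{equation}\label{eq:concave}
\Big(\sum_i\|f_i\|^q\Big)^{1/q}\le M\Big\|\Big(\sum_i|f_i|^q\Big)^{1/q}\Big\|
\end{equation}
for all finite sequences. The inequality then holds, with the same $M$, for every exponent $p\ge q$, see \cite[Proposition 1.d.5]{LT}. In $L_p$ one can take $q=\max\{p,2\}$ and $M=1$.

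Let $f\in E$, and let $D$ be a jointly measurable random function with values in $[0,1]$. For $p\ge q$,
\begin{equation}\label{eq:concave2}
\big(\E\|fD\|^p\big)^{1/p}\le M\|f\|\,\sup_x\big(\E D(x)^p\big)^{1/p}.
\end{equation}
To see this, apply \eqref{eq:concave} with exponent $p$ to independent copies of $fD$, and use the law of large numbers. The passage to the limit is allowed because dominated convergence holds in separable Banach function spaces \cite[Section 1.a]{LT}.

Our rule is the classical trimmed mean, applied pointwise. For a distribution function $F$, let
\[
H(F)=3\int_{1/3}^{2/3}F^{-1}(u)\,du.
\]
Set $\hat\mu(x)=H(\hat F_x)$, where $\hat F_x$ is the empirical distribution function of the $K$ observed values at $x$. This rule does not depend on the norm, on $r$ or on $\delta$. It also does not need symmetry.

\begin{thm}\label{thm:lattice}
Assume \eqref{eq:concave}. Let $\mu_1,\dots,\mu_K$ be i.i.d., with $\prob{\|\mu_1-\mu\|>r}\le1/4$. Let $m(x)=H(F_x)$, where $F_x$ is the distribution function of $\mu_1(x)$. Then $\|m-\mu\|\le12r$, and $m=\mu$ if $\mu_1$ is symmetric about $\mu$. Under any $\epsilon$-contamination with $\epsilon\le1/48$, and for every $\delta\in(0,1)$,
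\[
\|\hat\mu-m\|\le1200\,r\left(M\sqrt{\frac{q+\log(1/\delta)}{K}}+\epsilon\right)
\]
with probability at least $1-\delta-e^{-K/1152}$.
\end{thm}

\begin{proof}
We may assume that $\mu=0$, and we use jointly measurable versions of the $\mu_j$. Put
\[
f_j=|\mu_j|\,\mathbb I_{\{\|\mu_j\|\le r\}},\qquad s=\E f_1,\qquad\hat s=\frac1K\sum_jf_j.
\]
All these functions have norm at most $r$. By Markov's inequality,
\[
\prob{|\mu_1(x)|>12s(x)}\le1/4+1/12=1/3.
\]
So $|m|\le12s$. The statement on symmetric laws is immediate.

By Hoeffding's inequality, with probability at least $1-e^{-K/1152}$, at most $13K/48$ of the $\mu_j$ have norm larger than $r$. Work on this event. At most $K/48$ values are contaminated. For each $x$, at most $K/24$ indices satisfy $f_j(x)>24\hat s(x)$. Hence both $\hat F_x$ and $F_x$ give mass at most $1/3$ to the complement of $[-S(x),S(x)]$, where $S=24(s+\hat s)$.

Let $\chi(u)=\min\{1,\max\{0,3u-1\}\}$. Then $H(F)$ is the mean of the distribution function $\chi\circ F$, so
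\[
\hat\mu(x)-m(x)=\int\big(\chi(F_x(y))-\chi(\hat F_x(y))\big)\,dy.
\]
The integrand vanishes for $|y|>S(x)$. Let $D(x)$ be the Kolmogorov distance between $F_x$ and the empirical distribution function of the uncontaminated values. We obtain
\begin{equation}\label{eq:pointwise}
|\hat\mu-m|\le144\,(s+\hat s)(D+\epsilon).
\end{equation}

Let $p=q+\log(1/\delta)$. The inequality $\prob{D(x)>u}\le2e^{-2Ku^2}$ of \cite{Massart} implies $(\E D(x)^p)^{1/p}\le\sqrt{p/K}$. Let $D_j$ be obtained from $D$ by replacing $\mu_j$ with an independent copy. Then $D\le D_j+1/K$, and $D_j$ is independent of $f_j$. Apply \eqref{eq:concave2} to $sD$ and, conditionally on $f_j$, to $f_jD_j$. This gives
\[
\big(\E\|(s+\hat s)D\|^p\big)^{1/p}\le2Mr\sqrt{p/K}+r/K\le3Mr\sqrt{p/K}.
\]
By Markov's inequality, $\|(s+\hat s)D\|\le3eMr\sqrt{p/K}$ with probability at least $1-\delta$. We conclude by \eqref{eq:pointwise}.
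\end{proof}

Together with Theorem \ref{thm:universal}, this gives a second dichotomy.

\begin{corollary}
A separable Banach function space admits consistent aggregation if and only if it has finite cotype. In that case the rate $K^{-1/2}$ is attained.
\end{corollary}

\subsection{The trace norm}

Let $E$ be the space of Hermitian matrices of some size, with the trace norm $\|Z\|_1=\tr|Z|$, where now $|Z|=(Z^*Z)^{1/2}$. We write $\|\cdot\|_2$ for the Hilbert--Schmidt norm and $\im Z=(Z-Z^*)/(2i)$. A contraction is a matrix of operator norm at most $1$.

The estimators need not commute, so there is no basis in which to trim. We use instead a matrix-valued scale $S$, placed in the imaginary direction. Let $(\hat\mu,\hat S)$ minimize
\begin{equation}\label{eq:sdp}
\Phi(m,S)=\frac1K\sum_{j=1}^K\|\mu_j-m+iS\|_1-\frac12\tr S
\end{equation}
over Hermitian $m$ and $S$. This is a semidefinite program. For Hermitian $x$ we have $\|x+iS\|_1\ge\max\{\|x\|_1,\|S\|_1\}$. Therefore
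\begin{equation}\label{eq:coercive}
\Phi(m,S)\ge\frac1{2K}\sum_j\|\mu_j-m+iS\|_1,
\end{equation}
and minimizers exist. We take the one of least Hilbert--Schmidt norm. For scalars, \eqref{eq:sdp} is an M-estimator with a concomitant scale, see \cite{Huber,Sun}. It is also a geometric quantile in the plane, in the sense of \cite{Chaudhuri}.

\begin{lem}\label{lem:polar}
If $U$ is a contraction and $Z$ is a square matrix, then $U^*Z=|Z|+C|Z|^{1/2}$ for some matrix $C$ with $\|C\|_2^2\le2(\|Z\|_1-\re\tr U^*Z)$.
\end{lem}

\begin{proof}
Write $Z=V|Z|$ with $V$ unitary. Let $W=U^*V$ and $C=(W-I)|Z|^{1/2}$. The bound follows from $(W-I)^*(W-I)\preceq2I-W-W^*$.
\end{proof}

The subgradients of the trace norm at $Z$ are the contractions $U$ with $\re\tr U^*Z=\|Z\|_1$. By the lemma, they satisfy $U^*Z=|Z|$.

\begin{thm}\label{thm:trace}
Let $\mu_1,\dots,\mu_K$ be independent Hermitian matrices, symmetric about $\mu$, with $\E\|\mu_j-\mu\|_1\le r$. Whatever their size, the estimator defined by \eqref{eq:sdp} satisfies
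\[
\E\|\hat\mu-\mu\|_1\le\frac{23\,r}{\sqrt K}.
\]
Moreover, let $G$ be as in \eqref{eq:G}. Apply \eqref{eq:sdp} to $G$ disjoint groups of size $\lfloor K/G\rfloor$, and then \eqref{eq:gros} to the results. Under any $\epsilon$-contamination, the error is at most $400\,r\sqrt{G/K}$ with probability at least $1-\delta$.
\end{thm}

\begin{proof}
We may assume that $\mu=0$. By symmetry we may write $\mu_j=\eta_j\xi_j$ and condition on the $\xi_j$. Let $a=K^{-1}\sum_j\|\xi_j\|_1$. The bounds below hold for every minimizer of $\Phi$.

\emph{Step 1. A scale that does not depend on the signs.} Since $-\xi_j+iS=-(\xi_j+iS)^*$, the function $\Phi(0,\cdot)$ does not depend on $\eta$. Fix a minimizer $S_0$ of this function, and put
\[
Z_j=\eta_j\xi_j+iS_0,\qquad R=\frac1K\sum_j|Z_j|,\qquad Q=\frac1K\sum_j\big(|Z_j|+|Z_j^*|\big).
\]
Then $R\preceq Q$, and $Q$ does not depend on $\eta$. From \eqref{eq:coercive} and $\Phi(0,S_0)\le\Phi(0,0)=a$, we get $\tr R\le2a$ and $\tr Q\le4a$.

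By the optimality of $S_0$, there are subgradients $A_j+iB_j$ of the trace norm at $\xi_j+iS_0$, with $A_j$ and $B_j$ Hermitian and independent of $\eta$, such that $K^{-1}\sum_jB_j=I/2$. The matrix $\eta_jA_j+iB_j$ is then a subgradient at $Z_j$. The subgradient inequality gives
\begin{equation}\label{eq:gap}
0\le b:=\Phi(0,S_0)-\Phi(\hat\mu,\hat S)\le\tr(g\hat\mu),\qquad g=\frac1K\sum_j\eta_jA_j.
\end{equation}

\emph{Step 2. A representation of $\hat\mu$.} Let $Z_j'=Z_j+\Delta$, where $\Delta=-\hat\mu+i(\hat S-S_0)$. By the optimality of $(\hat\mu,\hat S)$, there are subgradients $U_j$ at $Z_j'$ with $K^{-1}\sum_jU_j=iI/2$. Since $U_j^*Z_j'=|Z_j'|$,
\begin{equation}\label{eq:average}
\frac1K\sum_jU_j^*Z_j=\frac1K\sum_j|Z_j'|-\frac12(\hat S-S_0)-\frac i2\hat\mu.
\end{equation}
Taking the real part of the trace shows that $K^{-1}\sum_j(\|Z_j\|_1-\re\tr U_j^*Z_j)=b$. Lemma \ref{lem:polar} therefore gives
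\[
U_j^*Z_j=|Z_j|+C_j|Z_j|^{1/2},\qquad\frac1K\sum_j\|C_j\|_2^2\le2b.
\]
The imaginary part of \eqref{eq:average} now reads
\[
\hat\mu=-\frac2K\sum_j\im\big(C_j|Z_j|^{1/2}\big).
\]
By the Cauchy--Schwarz inequality, for every Hermitian $h$,
\begin{equation}\label{eq:dual}
\tr(h\hat\mu)\le\sqrt{8b\,\tr(hRh)}.
\end{equation}

\emph{Step 3. Conclusion.} Taking $h=g$ in \eqref{eq:dual} and using \eqref{eq:gap}, we get $b\le8\tr(gQg)$. Taking for $h$ the sign of $\hat\mu$, we get $\|\hat\mu\|_1^2\le16ab$. The $A_j$ are contractions, so
\[
\E_\eta\tr(gQg)=\frac1{K^2}\sum_j\tr(QA_j^2)\le\frac{4a}{K}.
\]
Hence $\E_\eta\|\hat\mu\|_1^2\le512a^2/K$. The first statement follows, since $\E a\le r$.

For the second, each group contains at least $K/(2G)$ estimators. By Markov's inequality, its uncontaminated output is within $92r\sqrt{2G/K}$ of $\mu$ with probability at least $3/4$. We conclude as in the proof of Theorem \ref{thm:main}(i).
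\end{proof}

\begin{remark}
Let $\mu_j-\mu$ be a random sign times the projection onto a uniformly chosen coordinate. For fixed $K$, the error of the average tends to $1$ as the size of the matrices grows. The rule \eqref{eq:sdp} has expected error at most $23/\sqrt K$ for every size.
\end{remark}

\section{Some applications}\label{sec:appl}

\subsection{The two-sample problem}

Let $X_1,\dots,X_K$ be a sample from an unknown law on $E$, and let $Y_1,\dots,Y_K$ be an independent sample from its translate by $\mu$. Assume only that some ball of radius $r$ has probability at least $7/8$. The differences $Y_j-X_j$ are then $2r$-symmetric at $\mu$, so Theorem \ref{thm:main}(i) applies if $E$ has finite cotype. Otherwise Theorem \ref{thm:main}(ii) applies, because in its proof the law of the noise is known and the first sample carries no information. Thus a shift can be estimated with error $o(r)$, uniformly over the law of the noise, if and only if $E$ has finite cotype.

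\subsection{Robust regression}

Suppose that a fixed design is replicated $K$ times, with i.i.d.\ symmetric error vectors. The errors within a replicate may be dependent and need not have moments. Apply the same kernel smoother to each replicate. The resulting estimators are symmetric about the smoothed regression function $m_h$. Let $r$ be the $3/4$-quantile of their $L_p$ distance to $m_h$, where $1\le p<\infty$. The guarantee for GROS bounds the stochastic error by a multiple of $r$. Theorem \ref{thm:lattice} gives a multiple of $r\sqrt{(p+\log(1/\delta))/K}$, with the same estimator for every $p$.

\subsection{Sets, persistence diagrams and distributions}

Consider i.i.d.\ set estimators in $\R^d$ with the measure distance, and identify them with their indicators in $L_1$. Let $p(x)$ be the probability that $x$ is covered, and $\hat p(x)$ the fraction of the $K$ sets that cover it. The rule of Theorem \ref{thm:lattice} returns the fuzzy set $\chi(\hat p)$, where $\chi(u)=\min\{1,\max\{0,3u-1\}\}$. It converges to $\chi(p)$ in $L_1$ at the rate $r/\sqrt K$, without any shape constraint. For the following distances the situation is the opposite.

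\begin{corollary}\label{cor:spaces}
None of the following spaces admits consistent aggregation:
\begin{enumerate}
\item[(a)] the non-empty compact convex subsets of $\R^d$, $d\ge2$, or all non-empty compact subsets, with the Hausdorff distance;
\item[(b)] the finite persistence diagrams, with the bottleneck distance;
\item[(c)] the Wasserstein space $\mathcal P_p(\R^d)$, for $1<p<\infty$ and $d\ge3$.
\end{enumerate}
\end{corollary}

\begin{proof}
By Theorem \ref{thm:universal}, it is enough to check snowflake universality. For (a) and (b) it suffices to embed isometrically, for each $N\ge3$, some cube $[0,\tau]^N$ with the $\ell_\infty$ distance.

(a) Let $e_1,\dots,e_N$ be the vertices of a regular polygon on the unit circle. Map $u$ to the convex hull of the points $(1+u_i)e_i$. This map is $1$-Lipschitz. If $(1+\tau)\cos(2\pi/N)\le1$, the support function of the image at $e_i$ equals $1+u_i$, so the map is an isometry.

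(b) Map $u$ to the diagram $\{(3i,3i+1+u_i):1\le i\le N\}$, with $\tau=1/2$. Matching points with the same index costs $\|u-v\|_\infty$, and every other matching costs at least $1/2$. Embeddings of this kind appear in \cite{BW}.

(c) Andoni, Naor and Neiman \cite{ANN} prove that, for every finite metric space $(\Gamma,\varrho)$, the space $(\Gamma,\varrho^{1/p})$ embeds in $\mathcal P_p(\R^3)$ with distortion arbitrarily close to $1$.
\end{proof}

Definition \ref{def:consistent} measures the error relative to the spread $r$ of the estimators. So the corollary does not conflict with consistency for a fixed law, or with absolute error bounds on a fixed compact domain.

\section{Concluding remarks}\label{sec:concl}

Robust aggregation improves confidence in every metric space, but whether it improves accuracy depends on the geometry. For symmetric estimators in a Banach space, it can do so exactly under finite cotype. In the uniform norm and in the spaces of Corollary \ref{cor:spaces}, the failure of GROS to average out the errors is shared, in the worst case, by every rule.

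Two questions are left open. First, we have not determined the best exponent in Theorem \ref{thm:main}. We know of no space of finite cotype in which it is smaller than $1/2$. Second, without symmetry we have characterized the function spaces that admit consistent aggregation, and the Banach spaces all of whose subspaces do, but not general metric spaces. In particular, we do not settle the case of persistence diagrams with the $1$-Wasserstein distance, which is the one used in \cite{GROS}.

\end{document}
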